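# Learning Model Predictive Control for Minimum Time Tasks. The Role of Tie-Breaking for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a minimum time cost, the problem solved by a Learning Model Predictive Controller (LMPC) typically has a continuum of optimal solutions. We show that the choice among them determines what the controller learns. We consider controllable linear systems with $n$ states and $p$ symmetric two-sided linear constraints, which bound the input and are imposed strictly. Ties between terminal states go to the latest iteration. Suppose that ties between inputs go to the analytic center, as with an ideal interior-point solver, and that the horizon $N$ exceeds a threshold depending only on $n$ and $p$. Then the learned completion time exceeds the minimum time $T^*$ by $O(T^*/N+\sqrt{T^*})$, provided that state constraints are absent or are inactive for that many steps around the target. The constant depends only on $n$ and $p$, and both terms are necessary for $n=p=3$. With barrier weights that depend only on $n$ and $p$, the loss is at most $n$ steps for every $N\ge n+1$, with no further condition on the state constraints. In contrast, on the double integrator and at every horizon $N\ge3$, minimum norm tie-breaking can lose 22% and warm starting can lose an unbounded factor.

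## I. INTRODUCTION

Learning Model Predictive Control (LMPC) was introduced by Rosolia and Borrelli [1] for tasks that are repeated from one initial state. The recorded states serve as a terminal set, and their recorded costs-to-go serve as a terminal cost. The iteration cost cannot increase. For strictly convex problems, [1] also proves an optimality property of the limit trajectory under an interiority condition. In [2], for linear systems with a quadratic cost and a convex safe set, it is shown that under a constraint qualification two consecutive iterations with equal cost are optimal.

Less is known about minimum time tasks, which are a main application of the method. The scheme of [3] guarantees a non-increasing completion time. The scheme of [4] chooses among several routes and compares its cost with the best limit attained on those routes. To our knowledge, no bound relates the time learned by the LMPC to the true minimum time, even for linear systems.

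The minimum time case has a special feature. Algorithm 1 of [1] fixes a terminal state and passes the remaining problem to a solver, which in [1] is an interior-point solver. With the indicator cost of the Dubins car example, every input sequence that reaches the best terminal state is optimal. The applied input is therefore selected by the solver and not by the cost. A repeated cost also need not mean that learning has ended. In Table IV of [1], where the cost is time plus an estimation penalty, the last six values are 19.625, 19.625, 17.625, 17.625, 16.625, 16.625, to ten decimals.

This raises the question studied here: *how does the learned time depend on which optimal solution the solver returns?* We answer it for controllable linear systems with strict symmetric linear constraints, without changing the optimization problem of [1]. There are three results.

1. If the solver returns the analytic center, the loss is $O(T^*/N+\sqrt{T^*})$, and this order is exact in the worst case. The bound is uniform in the system matrices, the initial state and the first trajectory. It needs a horizon above a threshold set by the dimensions, and a clearance condition if there are state constraints.
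2. One explicit weighted center, the same for all problems of given dimensions, loses at most $n$ steps whenever $N\ge n+1$. No clearance condition is needed.
3. For minimum norm solutions and for warm starts, the worst-case relative loss does not tend to zero as $N$ grows, already for the double integrator.

Several ingredients are classical. Analytic centers and the barrier estimate of the duality gap come from interior-point theory [7], [8], and barriers appear in MPC costs in [9]. In time-optimal MPC with a horizon that reaches the target, secondary objectives are used in [5] and weights that grow toward the final time in [6]. The convergence argument in Theorem 1 is the usual one for block coordinate descent [10]. Lemma 1(a) is a discrete Nikolskii-type inequality in the spirit of [11]. The new step is to show, with constants free of the system, that if a centered trajectory is much slower than the optimum, then one step can be cut from its last $N+1$ steps.

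Section II states the problem. Section III defines the tie-breaking rules and proves the upper bounds. Section IV gives the examples that prove the lower bounds. Sections V and VI discuss scope, and the Appendix proves a technical lemma.

## II. PROBLEM DEFINITION

We study the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=x_S\ne0, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, under the constraints
$$u_t\in\mathcal U=\{u:|Fu|_\infty<1\},\qquad x_t\in\mathcal X=\{x:|Gx|_\infty<1\}. \tag{2}$$
The matrices $F$ and $G$ have $p_u$ and $p_x$ rows, and $p=p_u+p_x$. The case $p_x=0$ means that there are no state constraints. A trajectory is *admissible* if it satisfies (1)–(2). We write $y_t=(Fu_t,Gx_t)$, and $|\cdot|$ is the Euclidean norm.

The target is the origin. The stage cost is $h(x)=1$ for $x\neq0$ and $h(0)=0$. Thus the optimal cost $T^*$ is the least duration of an admissible trajectory from $x_S$ to the origin. Trajectories are extended by zeros after they arrive.

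**Assumption 1.** The pair $(A,B)$ is controllable and $F$ has full column rank. An admissible trajectory $\mathbf x^0$ that reaches the origin in finite time is given.

**Remark 1.** The inequalities in (2) are strict because barrier methods work in the interior. Closing them lowers $T^*$ by at most $n$. Indeed, one can take a convex combination of the optimizer of the closed problem with $\mathbf x^0$, giving small weight to $\mathbf x^0$, and remove the small residual state in $n$ steps.

### A. Sampled Safe Set and Iteration Cost

The cost of iteration $j$ is its arrival time $T^j$. Following [1], define
$$\mathcal{SS}^j=\{x_t^i:i\le j,\ t\le T^i\},\qquad Q^j(x)=\min\{T^i-t:\ i\le j,\ t\le T^i,\ x_t^i=x\}.$$

### B. Controllable Sets

Let $\mathcal K_k$ be the set of states that can be steered admissibly to the origin in $k$ steps. It is open for $k\ge n$, since a small change of the initial state can be cancelled by small changes of the inputs.

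**Definition 1 (clearance).** The state constraints are *$D$-clear* if $|Gx|_\infty\le1/2$ for every state $x$ that can be steered to the origin, or reached from it, in at most $D$ steps with inputs in $\mathcal U$. State constraints are ignored along these steps.

If $p_x=0$, this holds for every $D$.

### C. Centers

For $y\in(-1,1)^d$, of any dimension $d$, let $b(y)=-\sum_i\log(1-y_i^2)$. For $y,y'\in(-1,1)^d$ we have
$$\nabla b(y)^\top y=\sum_i\frac{2y_i^2}{1-y_i^2}\ge2|y|^2,\qquad \nabla b(y)^\top(y'-y)\le\sum_i\frac{2|y_i|}{1+|y_i|}\le d. \tag{3}$$

Fix positive weights $\omega_0,\omega_1,\dots$, indexed backward from the arrival. Let $\mathcal P_T$ be the set of admissible input sequences of length $T$ that steer $x_S$ to the origin, and let
$$\Phi_T(\mathbf u)=\sum_{t=0}^{T-1}\omega_{T-1-t}\,b(y_t).$$
This function is strongly convex, and its sublevel sets in $\mathcal P_T$ are compact.

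**Definition 2 (center).** For $T\ge T^*$, the *center* of $\mathcal P_T$ is the minimizer of $\Phi_T$ on $\mathcal P_T$. For $\omega_r\equiv1$ it is the *analytic center*.

## III. LMPC CONTROL DESIGN

### A. LMPC Formulation

At time $t$ of iteration $j$, the LMPC of [1] computes
$$V_t^j=\min\ \sum_{k=0}^{N-1}h(x_{k|t})+Q^{j-1}(x_{N|t}) \tag{4}$$
over admissible predictions with $x_{0|t}=x_t^j$ and $x_{N|t}\in\mathcal{SS}^{j-1}$. It applies the first input of a minimizer.

Write $V=V_t^j$ and $\ell=\min\{N,V\}$. An optimal prediction that visits the origin stays there. Hence every minimizer reaches, in $\ell$ steps, a stored state $z$ with $Q^{j-1}(z)=V-\ell$. Conversely, every admissible way of doing this, padded with zeros if $\ell<N$, is a minimizer. We select one as follows.

- **(R1)** If the state of iteration $j-1$ that has $V-\ell$ steps to go can be reached admissibly in $\ell$ steps, take it as $z$. Otherwise take any optimal $z$.
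- **(R2)** Among admissible $\ell$-step predictions that end at $z$, minimize $\sum_{k<\ell}\omega_{V-1-k}\,b(y_{k|t})$.

**Remark 2.** When the objective is constant, the central path of the logarithmic barrier method consists of the analytic center alone. Thus (R2) with $\omega_r\equiv1$ describes Algorithm 1 of [1] with an exactly centered barrier solver.

### B. Recursive Feasibility and Convergence

**Theorem 1.** Let Assumption 1 hold and let $N\ge n+1$. For any positive weights, the LMPC (4), (R1), (R2) is feasible at all times, and $T^j$ is non-increasing. Let $T=T^\infty$ be its final value. Then the input sequences converge to the center of $\mathcal P_T$, and the limit trajectory satisfies
$$x^\infty_{T-1-k}\notin\mathcal K_k\qquad\text{for } n\le k\le\min\{N,T-1\}. \tag{5}$$

**Proof:** The first part is the argument of [1]. The previous trajectory is feasible at $t=0$, so $V_0^j\le T^{j-1}$. Shifting an optimal prediction and appending the stored step that realizes its terminal cost gives $V^j_{t+1}\le V_t^j-1$ while $x^j_t\neq0$. Hence
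$$T^j\le t+V_t^j\le T^{j-1}\qquad(0\le t\le T^j).$$
The integers $T^j$ are therefore eventually equal to some $T$. For all large $j$ we then have $V_t^j=T-t$.

Let $Z$ be the space of input sequences of length $T$ that steer the origin to itself, with constraints ignored. Let $Z_t\subseteq Z$ consist of those that are supported in $[t,\min\{t+N,T\})$ and return the state to the origin at the end of this window.

Fix a large $j$ and put $\mathbf w^{j,-1}=\mathbf u^{j-1}$. Let $\mathbf w^{j,t}$ consist of the inputs applied before time $t$, the prediction made at time $t$, and the remaining inputs of $\mathbf u^{j-1}$. We claim that $\mathbf w^{j,t}$ minimizes $\Phi_T$ on $\mathcal P_T\cap(\mathbf w^{j,t-1}+Z_t)$. By induction on $t$, the trajectory of $\mathbf w^{j,t-1}$ is admissible and passes through $x_t^j$ and $x^{j-1}_{\min\{t+N,T\}}$. So (R1) selects the latter state, and (R2) is the stated minimization. Note also that $\mathbf w^{j,T-1}=\mathbf u^j$.

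Thus $\Phi_T$ never increases, and all these sequences stay in a compact subset of $\mathcal P_T$. By strong convexity, each update lowers $\Phi_T$ by at least a fixed multiple of $|\mathbf w^{j,t}-\mathbf w^{j,t-1}|^2$. These differences therefore tend to zero. It follows that, at every limit point of $\mathbf u^j$, the gradient of $\Phi_T$ is orthogonal to every $Z_t$.

The spaces $Z_t$ span $Z$. Indeed, suppose that $\mathbf v\in Z$ vanishes before time $t$. If $t+N\ge T$, then $\mathbf v\in Z_t$. Otherwise, since $N-1\ge n$, some element of $Z_t$ agrees with $\mathbf v$ at time $t$; subtract it and continue. Every limit point is therefore the center.

Finally, $V^j_{T-1-k}=k+1$ and $k\le N$ imply $x^j_{T-1-k}\notin\mathcal K_k$. The complement of $\mathcal K_k$ is closed, which gives (5). ∎

In the rest of this section $T=T^\infty$, and time is counted backward:
$$x(r)=x^\infty_{T-1-r},\qquad u(r)=u^\infty_{T-1-r},\qquad y(r)=(Fu(r),Gx(r)).$$
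Then $x(r-1)=Ax(r)+Bu(r)$ and $x(-1)=0$. Let $x^*(r),u^*(r),y^*(r)$ denote a minimum time trajectory, padded with zeros to length $T$ and indexed in the same way. It vanishes for $r<T-T^*$.

The derivative of $\Phi_T$ at the center in the direction $u^*-u$ is zero, that is,
$$\sum_{r<T}\omega_r\nabla b(y(r))^\top(y^*(r)-y(r))=0.$$
With (3), this gives
$$\sum_{r<D}\omega_r\nabla b(y(r))^\top y(r)\le p\sum_{r=T-T^*}^{T-1}\omega_r\qquad\text{for }D\le T-T^*. \tag{6}$$

### C. Performance of the Analytic Center

**Theorem 2.** For every $n$ there is a constant $C_n\ge n$ with the following property. Let Assumption 1 hold, let $\omega_r\equiv1$, and let $N>C_np$. Put
$$\Delta=C_np\left(\frac{T^*}{N}+\sqrt{T^*}\right).$$
If there are no state constraints, or more generally if they are $(\lfloor\Delta\rfloor+1)$-clear, then the LMPC (4), (R1), (R2) satisfies
$$T^\infty\le T^*+\Delta.$$

The proof shows that a large loss keeps the last inputs away from saturation, and that this contradicts (5). It needs one lemma on costates. Define the norm $\|g\|=\sup_{u\in\mathcal U}g^\top u$. For $\lambda\in\mathbb R^n$, $r\ge1$ and $k\geq 1$, let
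$$\psi_\lambda(r)=B^\top(A^\top)^{r-1}\lambda,\qquad E_k(\lambda)=\sum_{1\le r<k}\|\psi_\lambda(r)\|.$$
For $1\le k\le T$, let
$$P_k(\lambda)=-\lambda^\top A^{k-1}x(k-1)=-\lambda^\top x(0)+\sum_{1\le r<k}\psi_\lambda(r)^\top u(r). \tag{7}$$

**Lemma 1.** There are an integer $K>n$ and a constant $c_1$, depending only on $n$, such that the following hold for every $\lambda$.

(a) For all $r\ge1$, $\ \|\psi_\lambda(r)\|\le c_1E_{2r}(\lambda)/(2r)$.

(b) Let $2K\le L\le T-T^*$ and $\mu\ge0$. Suppose that $E_k(\lambda)\le P_k(\lambda)+\mu k$ for $1\le k\le L$. Then, for $1\le k\le L$,
$$\max\left\{P_1(\lambda),\frac{E_k(\lambda)}{k}\right\}\le c_1\left(\mu+\frac{E_L(\lambda)}{L}\right).$$

The lemma is proved in the Appendix. Part (b) says that a costate that is nearly aligned with the input cannot be concentrated near the arrival time, whatever the time constants of $A$ are.

**Proof of Theorem 2:** Below, $c_2,c_3,c_4$ depend only on $n$. We first prove that, if $1\le D\le T-T^*$ and the state constraints are $D$-clear, then
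$$\min\{N,D\}\le c_4\,p\Lambda,\qquad\text{where }\Lambda=1+T^*/D. \tag{8}$$
Put $L=\min\{N,\lfloor D/2\rfloor\}$, so that $\min\{N,D\}\le2L+1$. By taking $c_4\ge4K$ we may assume $L\ge2K$.

*Step 1: the last inputs are not saturated.* Let
$$g(r)=F^\top\nabla b(Fu(r)),\qquad \gamma(r)=G^\top\nabla b(Gx(r)).$$
Since the limit trajectory is the center, there is a multiplier $\nu$ for the constraint $x_T=0$ such that
$$g(r)+\sum_{k<r}B^\top(A^\top)^{r-1-k}\gamma(k)=B^\top(A^\top)^r\nu=:\varphi(r).$$

Let $r<D$. By clearance, the entries of $\nabla b(Gx(k))$ have modulus at most $4/3$ for $k<D$. For a row $G_i$ of $G$, the sum $\sum_{l<D}\|B^\top(A^\top)^lG_i^\top\|$ is the supremum of $G_ix$ over the states reached from the origin in $D$ steps. It is therefore at most $1/2$. Hence $\|\varphi(r)-g(r)\|\le p_x$. By (3), $\|g(r)\|\le g(r)^\top u(r)+p_u$. Together these give
$$\|\varphi(r)\|\le g(r)^\top u(r)+p\le\varphi(r)^\top u(r)+2p\qquad(r<D). \tag{9}$$

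Take $\lambda_0=A^\top\nu$. Then $\psi_{\lambda_0}(r)=\varphi(r)$ for $r\ge1$. Since $Ax(0)=-Bu(0)$, we also have $P_k(\lambda_0)=\sum_{0\le r<k}\varphi(r)^\top u(r)$. By (9), Lemma 1(b) applies with length $D$ and $\mu=2p$. By (6) and (9), $E_D(\lambda_0)\le pT^*+pD$. Parts (b) and (a) of the lemma now give
$$\|\varphi(r)\|\le c_2\,p\Lambda\qquad(1\le r\le D/2).$$
Write $s(r)=|Fu(r)|_\infty$. For $1\le r<L$, (3) and (9) yield
$$\frac1{1-s(r)}\le2+\frac{2s(r)^2}{1-s(r)^2}\le2+g(r)^\top u(r)\le c_3\,p\Lambda. \tag{10}$$

*Step 2: separation.* By (5), $x(L-1)\notin\mathcal K_{L-1}$. By clearance, any $L-1$ inputs in $\mathcal U$ that steer $x(L-1)$ to the origin would satisfy the state constraints automatically. So $-A^{L-1}x(L-1)$ lies outside the open convex set
$$\Big\{\sum_{1\le r<L}A^{r-1}Bv(r):\ v(r)\in\mathcal U\Big\}.$$
A separating vector $\lambda\ne0$ satisfies $P_L(\lambda)\ge E_L(\lambda)$. Moreover $E_L(\lambda)>0$, by controllability.

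The difference $P_k(\lambda)-E_k(\lambda)$ is non-increasing in $k$, so it is nonnegative for all $k\le L$. Lemma 1(b) thus applies with $\mu=0$. Using (7) and (10),
$$c_1\frac{E_L(\lambda)}{L}\ge P_1(\lambda)\ge\sum_{1\le r<L}\Big(\|\psi_\lambda(r)\|-\psi_\lambda(r)^\top u(r)\Big)\ge\frac{E_L(\lambda)}{c_3\,p\Lambda}.$$
Hence $L\le c_1c_3\,p\Lambda$, which proves (8).

*Step 3: conclusion.* Take $C_n=2c_4$ and $D=\lfloor\Delta\rfloor+1$. Then
$$\min\{N,D\}>2c_4p\qquad\text{and}\qquad \min\{N,D\}>2c_4p\,T^*/D.$$
The average of these two inequalities contradicts (8). Therefore $T-T^*<D$. ∎

**Remark 3.** If $T^*\le N$, the first iteration is already optimal. Hence, under the assumptions of Theorem 2, $T^\infty/T^*\le1+2C_np/\sqrt N$ for every task. The bound improves to $1+2C_np/N$ when $T^*\ge N^2$.

### D. Performance of a Weighted Center

The analytic center spreads the available slack along the whole trajectory. Large final weights collect it next to the target, where a short horizon can turn it into a saved step.

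**Theorem 3.** Let Assumption 1 hold and let $N\ge n+1$. Choose
$$\omega_r=W:=8p\,(4^{n+4}p)^n\quad(0\le r\le n),\qquad\omega_r=r^{-2}\quad(r>n).$$
Then the LMPC (4), (R1), (R2) satisfies $T^\infty\le T^*+n$.

**Proof:** Suppose that $T-T^*\ge n+1$. We steer $x(n)$ admissibly to the origin in $n$ steps, contrary to (5).

Put $\rho=1/(2^{n+3}\sqrt p)$ and $\varepsilon^2=\sum_{r\le n}|y(r)|^2$. Note that $W=8p(2/\rho)^{2n}$. By (3) and (6), $2W\varepsilon^2\le p$, so
$$(2/\rho)^n\varepsilon\le1/4. \tag{11}$$

For $\delta>0$, define a norm on state-input pairs by
$$|(\xi,v)|_\delta^2=|Fv|^2+|G\xi|^2+\delta|\xi|^2.$$
Let $\Pi(z)$ be the infimum of $\sum_{r\ge1}\rho^{2r}|(\xi(r),v(r))|_\delta^2$ over all finite unconstrained trajectories from the origin to $\xi(0)=z$, indexed backward. As a decreasing limit of quadratic forms, $\Pi$ is a quadratic form. It satisfies
$$\Pi(z)=\rho^2\min\{|(\xi,v)|^2_\delta+\Pi(\xi):\ A\xi+Bv=z\}. \tag{12}$$
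Thus $\Pi$ is positive definite, and the minimizer in (12) is a linear function $(\hat Az,\hat Hz)$ of $z$. Since $\rho^2\Pi(\hat Az)\le\Pi(z)$, the spectral radius of $\hat A$ is at most $1/\rho$. Therefore
$$\det(sI-\hat A)=\sum_{k=0}^n a_ks^{n-k},\qquad a_0=1,\qquad|a_k|\le\binom nk\rho^{-k}.$$

Define pairs $w(r)$ by $w(r)=0$ for $r<0$, $w(0)=(x(0),u(0))$, and
$$w(r)=(\hat A^rx(0),\hat H\hat A^{r-1}x(0))\qquad(r\ge1).$$
They satisfy the dynamics at every integer $r$. By (12),
$$|w(r)|_\delta\le\rho^{-r}\sigma,\qquad\text{where }\sigma^2=|w(0)|_\delta^2+\Pi(x(0)).$$
The difference $x-x^*$ is a trajectory from the origin to $x(0)$. Its output $y(r)-y^*(r)$ equals $y(r)$ for $r\le n$, and has norm at most $2\sqrt p$ otherwise. Hence
$$\sigma^2\le\varepsilon^2+\frac{4p\rho^{2n+2}}{1-\rho^2}+O(\delta).$$
Fix $\delta$ so small that $\sigma\le\varepsilon+3\sqrt p\,\rho^{n+1}$.

Now let $\hat w(r)=\sum_{k=0}^na_kw(r-k)$. This is again a solution of the dynamics. Its state is $x(0)$ at $r=0$, and it is zero at $r=n$ by the Cayley–Hamilton theorem. For $0\le r\le n$, (11) gives
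$$|\hat w(r)|_\delta\le2^n\rho^{-r}\sigma\le(2/\rho)^n\sigma\le\tfrac14+\tfrac38.$$

The pairs $(x(r),u(r))-\hat w(r)$, for $r=n,\dots,1$, therefore steer $x(n)$ to the origin in $n$ steps. Their outputs have norm at most $\varepsilon+5/8\le7/8$, so they are admissible. This contradicts (5). ∎

## IV. EXAMPLES

In each example the first trajectory has duration $T$ and is repeated forever. Call an admissible path of $\ell<t'-t$ steps from $x_t^0$ to $x^0_{t'}$, with $t'\le T$, a *shortcut* if either $\ell=N$, or $\ell<N$ and $t'=T$. When $T-t>N$, padding with zeros lets us take $\ell=N$.

If there is no shortcut, then (4) has value $T-t$ at $x_t^0$. If, in addition, the rule for the inputs reproduces each window of $\mathbf x^0$, then by induction $\mathbf x^j=\mathbf x^0$ for all $j$.

### A. Double Integrator with Warm Start or Minimum Norm

Consider
$$q_{t+1}=q_t+v_t,\qquad v_{t+1}=v_t+u_t,\qquad|u_t|<1,\qquad x_S=(-d,0).$$
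This is the Dubins car of [1] on a straight road. We replace (R2) by one of two common choices. The *warm start* rule keeps the shifted previous prediction, extended along the stored trajectory, whenever it is optimal; at $t=0$ it uses the previous iteration. The *minimum norm* rule minimizes $\sum_ku_{k|t}^2$ among the predictions that end at $z$.

**Theorem 4.** Let $N\ge3$. For each of these two rules and every sufficiently large $T$, there are $d>0$ and a first trajectory such that $T^j=T$ for all $j$, and

(a) $T^*\le2(N+1)\sqrt{2T}+2$ for the warm start rule;

(b) $T>\sqrt{3/2}\;T^*$ for the minimum norm rule.

**Proof:** Accelerating for $k$ steps and braking for $k$ steps covers any distance below $k^2$. So $T^*\le2\sqrt d+2$.

Put $\theta=N/(N+1)$ and $M=(N+1)^2$, and let $T\ge4M$. We claim that a rest-to-rest trajectory has no shortcut if
$$u_t\ge\theta\ \ (t<2M),\qquad u_t\le-\theta\ \ (t\ge T-2M),\qquad v_t>N^2\ \ (M\le t\le T-M). \tag{13}$$
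Its position is non-decreasing. There are three cases for the starting time $t$ of a shortcut.

- If $t>T-M$, the stored velocity falls by at least $\theta(\ell+1)\ge\ell$ between $t$ and $t'$. This cannot be done in $\ell$ steps.
- If $M\le t\le T-M$, then $N$ steps cover at most $Nv_t+N(N-1)/2$. The stored trajectory covers at least $(N+1)v_t-N(N+1)/2$, which is larger.
- If $t<M$ and $t'\le2M$, the stored velocity rises by at least $N$, which cannot be done in $N$ steps. If $t<M$ and $t'>2M$, the stored distance is at least $Mv_M$, while $N$ steps cover at most $Nv_M+N^2<Mv_M$.

For (a), apply $\theta$ for $2M$ steps, then zero, and then $-\theta$ for the last $2M$ steps. Condition (13) holds and $d\le2MT$. The warm start is always optimal, so it is kept.

For (b), fix $\theta'\in(\theta,1)$ and take $u_t=\theta'(1-2t/(T-1))$. Then $v_t=\theta't(T-t)/(T-1)$, and (13) holds for large $T$. On every window the input is affine in time. It thus lies in the row space of the reachability matrix, and has minimum norm among the inputs that join the same endpoints. Finally $d=\theta'T(T+1)/6$, so
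$$\liminf_{T\to\infty}T/T^*\ge\sqrt{3/(2\theta')}>\sqrt{3/2}.\qquad∎$$

From the same first trajectories, the analytic center with $N>C_2$ reaches a ratio $T^\infty/T^*\le1+C_2/N+o(1)$ as $T\to\infty$. The weighted center loses at most two steps.

### B. Sharpness of Theorem 2

**Theorem 5.** Let $\omega_r\equiv1$, $N\ge4$ and $T\ge\max\{2N,64\}$. There are a problem with $n=m=p=3$ and no state constraints, and a first trajectory, such that Assumption 1 holds, $T^j=T$ for all $j$, and
$$T-T^*\ge\max\left\{\frac{T}{N+1}-1,\ \Big\lfloor\frac{\sqrt T}{8}\Big\rfloor\right\}.$$

**Proof:** We give one problem for each term. In both, $F=I$.

*First term.* Take $A=B=I$ and $x_S=-\theta Te_1$, where $\theta=N/(N+1)$. The constant input $\theta e_1$ is the analytic center of $\mathcal P_T$. It has no shortcut, because $\theta(\ell+1)\ge\ell$ for $\ell\le N$. Also $T^*=\lfloor\theta T\rfloor+1$.

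*Second term.* Put
$$k=\lfloor\sqrt T/8\rfloor,\qquad a=2^{1/k},\qquad R_0=N+k+2,\qquad\epsilon=a^{-R_0}/(8k).$$
Then $a-1\ge1/(2k)$ and $R_0\le3T/4-1$. Take
$$A=\begin{bmatrix}a&0&0\\0&a^2&0\\0&0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1&\epsilon&0\\1&0&0\\0&0&1\end{bmatrix}.$$
The second state will determine the center, the first will exclude late shortcuts, and the third will exclude early ones.

Index the inputs backward by $r=T-1-t$. Let the first input be the solution $w(r)\in(0,1)$ of $2w/(1-w^2)=8ka^{2r}$, and let the second input be zero. Choose the first two entries of $x_S$ so that these inputs steer them to zero at time $T$. Let the third entry be $2^{T-k}$. It can be steered to zero in $T-k$ steps, by setting the last two inputs to $-2/3$. Let the third input be the analytic center of this decoupled scalar problem over $T$ steps.

The barrier gradient with respect to the first two inputs is $(8ka^{2r},0)$. This is the stationarity condition with multiplier $8ke_2$. So the trajectory is the analytic center of $\mathcal P_T$. From $8ka^{2r}(1-w)=2w/(1+w)$ we get
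$$w(r)\ge\frac78,\qquad\frac1{16k}<a^{2r}(1-w(r))<\frac1{8k}. \tag{14}$$

Suppose that a shortcut starts at a time $t$ with $R=T-t\le R_0$. Then the first state can be steered to zero in $R-1$ steps, which requires
$$\sum_{0\le r<R}a^rw(r)\le(1+\epsilon)\sum_{1\le r<R}a^r.$$
By (14), this gives the contradiction
$$\frac78\le w(0)\le\sum_{1\le r<R}a^r(1-w(r)+\epsilon)\le\frac{1/(8k)+\epsilon a^R}{a-1}\le\frac12.$$

Suppose instead that $T-t>R_0$. On every admissible trajectory from $x_S$, the third state at time $\tau$ is at distance less than $2$ from $2^{T-k-\tau}$. A shortcut would reach the same state at times $t+N$ and $t'>t+N$. This is impossible, since
$$2^{T-k-t-N}-2^{T-k-t'}\ge2^{T-k-t-N-1}\ge4.$$
So there is no shortcut, and $T^j=T$ for all $j$.

It remains to show that $T^*\le T-k$. Set all inputs to zero for $r<k$. For $k\le r<T$, let the first input be the constant $c>0$ defined by
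$$c\sum_{k\le r<T}a^{2r}=\sum_{r<T}a^{2r}w(r).$$
This steers the second state to zero. By (14), $\sum_{r<k}a^{2r}<4k$ and $T\ge64k^2$,
$$0<(1-c)\sum_{k\le r<T}a^{2r}=\sum_{r<T}a^{2r}(1-w(r))-\sum_{r<k}a^{2r}<\frac T8.$$
In particular $c<1$. The error left in the first state has modulus
$$\Big|\sum_{r<T}a^rw(r)-c\sum_{k\le r<T}a^r\Big|\le2k+\frac14+\frac T8<T.$$
The second input at $r=T-1$ cancels it admissibly, because its gain is
$$\epsilon a^{T-1}\ge\frac{2^{T/(4k)}}{8k}\ge\frac{4^{\sqrt T}}{\sqrt T}\ge T.$$
The third state was treated above. Since $A$ is invertible and the last $k$ inputs vanish, the origin is reached by time $T-k$. ∎

## V. PRACTICAL CONSIDERATIONS

### A. Computation

Rule (R2) requires one smooth convex minimization per time step. Both the unweighted and the weighted rule return optimal solutions of (4), so the safe set and the terminal cost need no modification.

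The constants $C_n$ and $W$ are large, and we have not optimized them. The theorems assume exact centering, which numerical solvers only approximate. The time $T^\infty$ is attained after finitely many iterations, but we give no bound on their number.

### B. Sampling Time and State Constraints

Suppose that (1) comes from a fixed continuous-time linear plant with a zero-order hold of period $\tau$, that Assumption 1 holds, and that $\tau T^*\le\bar t$. Since $\mathcal U$ is bounded, there is $t_0>0$, independent of $\tau$, such that the state constraints are $D$-clear whenever $D\tau\le t_0$. For a fixed horizon $N>C_np\max\{1,\bar t/t_0\}$ and all small $\tau$, Theorem 2 then gives
$$\tau T^\infty\le\left(1+\frac{C_np}{N}\right)\tau T^*+O(\sqrt\tau).$$
The accuracy is thus governed by the number of predicted steps, even though the predicted time $N\tau$ tends to zero.

We do not know whether clearance can be removed from Theorem 2. Asymmetric constraints, nonlinear dynamics and obstacles are not covered by our results.

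## VI. CONCLUSIONS

For controllable linear systems with strict symmetric linear constraints, the time learned by a minimum time LMPC depends on how ties are broken. Warm starts and minimum norm solutions can stall far from the optimum at any horizon. The analytic center has a worst-case loss of order $T^*/N+\sqrt{T^*}$, for horizons above a threshold set by the dimensions and under clearance of the state constraints. A fixed weighting of the barrier reduces the loss to at most $n$ steps for every $N\ge n+1$. The selection rule should therefore be specified as part of the controller.

## VII. APPENDIX

We prove Lemma 1. Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, with multiplicity. For an integer $R\ge1$, define
$$e_R(\zeta)=1-\frac1R\sum_{k=1}^R\zeta^k,\qquad\text{so that } e_R(1)=0.$$
The products below run over sets of eigenvalues that are closed under conjugation, so their coefficients are real. We bound the coefficients by expanding the product and using $\|f*g\|_{\ell^\infty}\le\|f\|_{\ell^\infty}\|g\|_{\ell^1}$.

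**Proof of (a):** For $r\le n$, use $\|\psi_\lambda(r)\|\le E_{2r}(\lambda)$. For $r>n$, let $R=\lfloor(r-1)/n\rfloor$, so that $nR<r\le2nR$. Write
$$\prod_{|\alpha_i|\ge1}e_R(s/\alpha_i)\prod_{|\alpha_i|<1}e_R(\alpha_i/s)=1+\sum_{|k|\le nR}f_ks^k,\qquad|f_k|\le\frac{2^n}R.$$
After multiplication by $s^R$, the $i$-th factor is a polynomial that vanishes at $\alpha_i$, also when $\alpha_i=0$. The Cayley–Hamilton theorem gives $\psi_\lambda(r)=-\sum_kf_k\psi_\lambda(r+k)$. All indices lie in $[1,2r-1]$, so
$$\|\psi_\lambda(r)\|\le\frac{2^n}{R}E_{2r}(\lambda)\le4n2^n\,\frac{E_{2r}(\lambda)}{2r}.\qquad∎$$

**Proof of (b):** The trajectories $x$ and $x^*$ have the same initial state, and $x^*(0)=0$. So
$$x(0)=\sum_{1\le r<T}A^{r-1}B\,(u(r)-u^*(r)).$$
Since $u^*(r)=0$ for $r<L$, it follows from (7) that, for every $\lambda'\in\mathbb R^n$,
$$P_k(\lambda')\le2\sum_{r\ge k}\|\psi_{\lambda'}(r)\|\qquad(1\le k\le L). \tag{15}$$

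The real $n\times n$ companion matrices with spectral radius at most $1/2$ form a compact set, and their powers decay geometrically, uniformly on this set. We can therefore choose $K>n$, depending only on $n$, with the following property. If a sequence $(g_l)_{l\ge0}$ in a normed space satisfies a real linear recurrence of order at most $n$ with all roots in $|s|\le1/2$, then
$$\sum_{l\ge K-1}\|g_l\|\le\frac14\sum_{l<n}\|g_l\|. \tag{16}$$

Let $\mathcal F_R=\{i:|\alpha_i|^R<1/2\}$ be the set of modes that are fast on the time scale $R$. It grows with $R$. Put $a(k)=\mu+E_k(\lambda)/k$. Then
$$a(k)\le(k'/k)\,a(k')\qquad\text{for }k\le k'. \tag{17}$$

*Step 1: scales with the same fast modes.* Let $R\le R'$ satisfy $2KR'\le L$ and $\mathcal F_R=\mathcal F_{R'}$. With $\kappa=6K3^n$, we claim that
$$\max\left\{a(KR),\frac{P_{KR}(\lambda)}{KR}\right\}\le\kappa\,a(2KR'). \tag{18}$$

We remove the slow modes with the polynomial
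$$f(s)=\prod_{i\notin\mathcal F_{R'}}e_{R'}(s/\alpha_i)=1+\sum_{l=1}^{nR'}f_ls^l.$$
For these modes $|\alpha_i|^{-l}\le2$ when $1\le l\le R'$, so $|f_l|\le3^n/R'$. Let $\lambda'=f(A^\top)\lambda$. Using $Ax(0)=-Bu(0)$, we have
$$\psi_{\lambda'}(r)-\psi_\lambda(r)=\sum_lf_l\psi_\lambda(r+l),\qquad P_1(\lambda')-P_1(\lambda)=\sum_lf_l\psi_\lambda(l)^\top u(0).$$
Put $k=KR$ and $\eta=3^nE_{2KR'}(\lambda)/R'$. For $1\le r<k$, both differences have size at most $\eta$. Hence
$$|P_k(\lambda')-P_k(\lambda)|\le k\eta,\qquad|E_k(\lambda')-E_k(\lambda)|\le k\eta.$$

By the Cayley–Hamilton theorem, $\prod_{i\in\mathcal F_R}(A^\top-\alpha_iI)$ annihilates $\lambda'$. So does $\prod_{i\in\mathcal F_R}((A^\top)^R-\alpha_i^RI)$. Thus (16) applies to $g_l=\psi_{\lambda'}(r+lR)$ for each $r=1,\dots,R$. Summing over these $r$ gives
$$\sum_{r\ge k}\|\psi_{\lambda'}(r)\|\le\tfrac14E_k(\lambda').$$
By (15), $P_k(\lambda')\le E_k(\lambda')/2$, and therefore
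$$P_k(\lambda)\le\tfrac12E_k(\lambda)+\tfrac32k\eta.$$
Combining this with the hypothesis $E_k(\lambda)\le P_k(\lambda)+\mu k$, we obtain
$$E_k(\lambda)\le k(3\eta+2\mu),\qquad P_k(\lambda)\le k(3\eta+\mu).$$
Since $3(\eta+\mu)\le\kappa\,a(2KR')$, this proves (18).

*Step 2: passing through all scales.* Let $\bar R=\lfloor L/(2K)\rfloor\ge1$. Given $R\le\bar R$, apply (18) with the largest $R'\le\bar R$ such that $\mathcal F_{R'}=\mathcal F_R$.

If $2R'>\bar R$, then $2KR'>L/2$, and (17) gives $a(2KR')\le2a(L)$. Otherwise $\mathcal F_{2R'}$ is strictly larger than $\mathcal F_R$, and we repeat the argument with $2R'$ in place of $R$. The second case occurs at most $n$ times. Hence
$$\max\left\{a(KR),\frac{P_{KR}(\lambda)}{KR}\right\}\le2\kappa^{n+1}a(L)\qquad(1\le R\le\bar R).$$

For $k\le K\bar R$, (17) gives $a(k)\le K\,a(K\lceil k/K\rceil)$. For $K\bar R<k\le L$, it gives $a(k)\le4a(L)$. Finally, $P_1(\lambda)\le P_K(\lambda)+E_K(\lambda)$ by (7). Both parts of the lemma thus hold with $c_1=4K\kappa^{n+1}$. ∎
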